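# Approximate Optimality of Source-Channel Separation for Fading Multiple-Access Relay Channels with Arbitrary Gains and Degraded Relay Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lossless transmission of two correlated sources over the Gaussian multiple-access relay channel (MARC) with i.i.d. fading, where each receiver knows only the fading on its incoming links. Separation is known to be optimal when both source-relay links are strong. We treat arbitrary nonzero gains, assuming that the relay's side information is absent or is a degraded version of the destination's. For Rayleigh fading we give at most four explicit inequalities. They are sufficient for separate codes up to a constant number of bits per channel use, and necessary for all joint codes up to $O(\log\log\mathrm{SNR})$ bits. Hence separation is asymptotically optimal whenever both single-user rates grow, however the five gains scale. For phase fading the same holds outside an explicit set of gains, within which separation loses asymptotically at most a factor of $3/2$.

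## I. Introduction

In a MARC, one relay assists several transmitters that share a destination. Kramer et al. [4] found its capacity region under phase fading when the relay is close to the transmitters. In [1], [2] Murin et al. considered correlated sources with side information, under phase and Rayleigh fading. They proved that informational separation, namely a Slepian-Wolf code followed by a stand-alone channel code, is optimal under certain gain conditions. These conditions let the relay decode whatever the destination can, so decode-and-forward (DF) meets the cut-set bound. Joint DF schemes were developed in [2], [3].

In [5] Saffar et al. obtained similar theorems for non-ergodic phase shifts, again under gain conditions, and conjectured that the conditions are unnecessary. The separation theorems of Tian et al. [6] cover correlated sources over orthogonal links and independent sources over general networks, so they do not apply here.

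Relay quantization comes within a constant of the cut-set bound in Gaussian networks [7], and in fading networks whose destination knows all the fading coefficients [8]. In the model of [1], however, the destination does not know the coefficients of the links into the relay. The relay can describe them at a cost in rate, as Xu et al. [9] did for oblivious relays. To remove the gain conditions, one must determine how much of this cost an arbitrary joint code can avoid.

### Main Contributions

We answer this question for Rayleigh fading. For all nonzero gains, and all sources with degraded relay side information, Theorem 2 gives sufficient and necessary conditions that differ by $O(\log\log\mathrm{SNR})$ bits. The sufficient conditions are attained by separation. The resulting source-channel rate can differ by a constant factor from both the DF rate and the cut-set bound. Under the same assumption, Theorem 3 gives the analogous result for phase fading outside an explicit set of gains, and bounds the loss of separation inside it. Our achievable region also recovers the exact MARC separation theorems of [1]. Beyond their range, we claim only approximate optimality.

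The main new ingredients are two converse bounds. Both track the part of the relay's signal that the sources do not determine, an idea used for non-fading relay channels in [10], [11]. The first adapts the aligned-images count of Davoodi and Jafar [12]. The second also splits a kernel into high and low frequencies, following the incidence estimates of Guth, Solomon and Wang [13]. The coding scheme combines partial DF [14], noise-level private layers [15], and noisy network coding [7].

Section II describes the model, Section III gives the inner and outer bounds, and Section IV contains the separation theorems and the remaining proofs.

## II. Notations and Model

Logarithms are binary and $x^+=\max\{x,0\}$. Constants in $O(\cdot)$ are absolute, while $o(n)$ terms may depend on the sources and the channel. The symbol $A$ ranges over the nonempty subsets of $\{1,2\}$, written $1,2,12$. For rates, $R_A=\sum_{i\in A}R_i$. For gains, $\alpha_A$ is the list $(\alpha_i)_{i\in A}$.

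Let $[x]_g$ be the Gaussian integer nearest to $2^{g/2}x$, taken componentwise for sequences. If $X^n$ has average power at most one and $g\ge0$, the maximum-entropy bound gives $H([X^n]_g)\le n(g+O(1))$.

The sources and side information $(S_1,S_2,W,W_3)$ are i.i.d. over finite alphabets. Transmitter $i$ observes $S_i^m$, the destination $W^m$, and the relay $W_3^m$. Put
$$H_A=H(S_A|S_{A^c},W),\qquad \tilde H_A=H(S_A|S_{A^c},W,W_3).$$
The relay side information is *degraded* if $(S_1,S_2)-W-W_3$ is a Markov chain. In that case $\tilde H_A=H_A$.

The channel is that of [1], with the powers absorbed into the gains $\alpha_i,\beta_i>0$:
$$Y_k=\sum_{i=1}^3\sqrt{\alpha_i}\,U_{i,k}X_{i,k}+Z_k,\qquad Y_{3,k}=\sum_{i=1}^2\sqrt{\beta_i}\,G_{i,k}X_{i,k}+Z_{3,k}.$$
The inputs satisfy $\frac1n\sum_k\mathbb E|X_{i,k}|^2\le1$. The noises are $\mathcal{CN}(0,1)$, and all noise and fading variables are independent. The coefficients $U_{i,k},G_{i,k}$ are $\mathcal{CN}(0,1)$ for Rayleigh fading, where we set $\nu=1$. They are uniform on the unit circle for phase fading, where we set $\nu=1/2$.

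The destination observes $(Y^n,U^n)$ and must recover both sources. The relay observes $L=(Y_3^n,G^n)$, and its input depends on $W_3^m$ and its past observations. A rate $\kappa$ is achievable if codes with $n=\lfloor\kappa m\rfloor$ have vanishing error probability as $m\to\infty$. Let $\kappa^*$ be the infimum of such rates, and $\kappa_{\rm sep}$ the infimum under informational separation.

Define $\Psi(x_1,\dots,x_l)=\mathbb E\log(1+\sum_i x_i|U_i|^2)$. Since $\mathbb E\log|U_i|^2>-1$ and $y\mapsto\log(1+x2^y)$ is convex,
$$\log(1+\max_i x_i)-1\le\Psi(x_1,\dots,x_l)\le\log\Big(1+\sum_i x_i\Big).\tag{1}$$

Let $d_i=\log(1+\alpha_i)$ and $r_i=\log(1+\beta_i)$, with the transmitters labeled so that $d_1\ge d_2$. Let $r_{\min},r_{\max}$ be the smaller and the larger of $r_1,r_2$. With $\delta=\max_{i=1,2}(d_i-r_i)$, put
$$D=\max\{d_1,d_3\},\qquad B=r_{\max}+\delta^+,\qquad M=r_1+r_2+\delta .$$
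Then $M=\max\{d_1+r_2,\,d_2+r_1\}$, $B\ge d_1$, and $0\le M-B\le r_{\min}$. With $\lambda=(M-B)/(\nu r_{\min})$, define
$$C_i=\max\{d_i,\min\{r_i,d_3\}\},\qquad C_{12}=\min\Big\{D,\ M,\ \frac{\lambda D+B}{1+\lambda}\Big\}.$$

Finally, let $\mu=\min\{d_1-d_3,r_1\}-(r_1-r_{\min})$, so that $\mu\le r_{\min}$. We call the channel *crossed* if
$$d_2<\min\{d_3,r_2\}\quad\text{and}\quad\mu>(r_2-d_3)^+ .$$
This requires $d_3<d_1$. For a crossed channel define
$$\theta=\min\Big\{1,\frac{r_2-d_2}{\mu}\Big\},\qquad C_0=\theta(d_1-\mu)+r_2,\qquad H_0=\theta H_{12}+H_2,$$
and define $\tilde H_0$ likewise. The index set $\mathcal I$ is $\{0,1,2,12\}$ for a crossed channel and $\{1,2,12\}$ otherwise.

## III. Source-Channel Coding for Fading MARCs with Arbitrary Gains

### A. Informational Separation-Based Achievable Rate

A *mode* is a list of numbers $(\Phi_A,\Gamma_A,\eta)$ of one of two kinds.

*Decoding modes.* Choose $p_1,p_2\in[0,1]$ and rates $q_1,q_2\ge0$ with
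$$q_A\le Q_A:=\Psi(\beta_A,(p\beta)_{A^c})-\Psi(p_1\beta_1,p_2\beta_2)\quad\text{for all }A,$$
where $(p\beta)_i=p_i\beta_i$. Set $\eta=0$ and
$$\Phi_A=q_A+\Psi((p\alpha)_A),\qquad \Gamma_A=\min_{E\subseteq A}\big\{q_E+\Psi(\alpha_3,\alpha_{A\setminus E},(p\alpha)_E)\big\}.$$

*Quantization modes.* Choose a countably valued function $J$ of one relay observation $(Y_3,G)$. With independent $\mathcal{CN}(0,1)$ inputs, set
$$\Phi_A=I(X_A;Y,J|X_{A^c},X_3,U),\qquad\Gamma_A=\Psi(\alpha_3,\alpha_A),\qquad\eta=H(J|X_1,X_2).$$

**Theorem 1.** For either fading law and any side information, let $(\Phi_A,\Gamma_A,\eta)$ be a convex combination of modes with $\eta<\Psi(\alpha_3)$. Then $\kappa$ is achievable by informational separation if there are $R_1,R_2$ with
$$H_A/\kappa<R_A<\min\{\Phi_A,\ \Gamma_A-\eta\}\quad\text{for all }A.\tag{2}$$

*Proof.* We use the following case of noisy network coding [7, Thm. 1]. Take a discrete memoryless MARC with independent inputs, and let $J$ be a function of the relay's output. Independent messages can be sent at rates $(R_1,R_2)$ if
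$$R_A<I(X_A;Y,J|X_{A^c},X_3),\qquad R_A<I(X_A,X_3;Y|X_{A^c})-H(J|X_1,X_2)\tag{3}$$
for all $A$, and the second inequality also holds for $A=\emptyset$.

This statement extends to blocks of our channel, with $U$ included in $Y$, by discretization. First truncate $J$, which cannot increase $H(J|X_1,X_2)$. Next approximate the inputs by finitely valued ones of power below one. The channel law is continuous in total variation, so $H(J|X_1,X_2)$ converges. By independence of the inputs, the mutual informations can be written without conditioning, so they are lower semicontinuous. Finally quantize the destination's output, and replace the vanishing fraction of codewords of excessive power by zero.

*Code construction.* We apply (3) to a long block with one independent segment for each mode, of length proportional to its weight. All terms in (3) add over the segments. The relay's input is i.i.d. $\mathcal{CN}(0,1)$, so the mutual information for $A=\emptyset$ is $\Psi(\alpha_3)$ per symbol. A quantization segment contributes $(\Phi_A,\Gamma_A,\eta)$ per symbol by definition.

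In a decoding segment, the input of transmitter $i$ consists of a uniform index $\Lambda_i$ of rate $q_i$ and an i.i.d. $\mathcal{CN}(0,1)$ sequence $X_i'$. It sends $\sqrt{1-p_i}\,\mathbf c_i(\Lambda_i)+\sqrt{p_i}\,X_i'$, where $\mathbf c_i$ is a random Gaussian codebook. Here $J$ is the relay's estimate of $(\Lambda_1,\Lambda_2)$. After an arbitrarily small reduction of the rates, this estimate is reliable because $q_A\le Q_A$. By Fano's inequality, $H(J|X_1,X_2)$ is negligible, and the first term of (3) is asymptotically at least $\Phi_A$ per symbol.

For the second term, condition on part of each $\Lambda_i$, $i\in A$, leaving rate $q_i'\le q_i$. The destination can decode the remaining parts, treating $X_A'$ and $X_3$ as noise, if
$$q'_F\le\Psi(\alpha_3,\alpha_F,(p\alpha)_{A\setminus F})-\Psi(\alpha_3,(p\alpha)_A)\quad\text{for all }F\subseteq A,$$
again with a small reduction. The chain rule then gives at least $q_A'+\Psi(\alpha_3,(p\alpha)_A)$ per symbol. The maximum of this expression over $q'$ is $\Gamma_A$. There are finitely many decoding tasks, so one pair of codebooks serves for all of them.

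*Source coding.* Bin the sources at random into the message sets. Averaged over the binning, the two indices are independent and uniform, so the channel decoder succeeds. By the left side of (2), so does the Slepian-Wolf decoder [16]. ∎

### B. Discussion

The gain conditions of [1] ensure that $\Psi(\alpha_3,\alpha_A)\le\Psi(\beta_A)$ for all $A$. A single decoding mode, with $p_1=p_2=0$ and $q_i$ slightly above $R_i$, then achieves every $\kappa$ with $H_A<\kappa\Psi(\alpha_3,\alpha_A)$ for all $A$. These are the optimal conditions of [1, Thms. 2, 3].

For other gains, $B$ is roughly the sum rate that partial decoding can deliver, and $M$ is the rate available if the destination has the relay's whole observation. Passing from $B$ to $M$ costs about $\nu r_{\min}$ bits of channel description, which must fit within the $D$ bits the destination can receive.

A crossed channel has a second conflict. The upper signal levels of transmitter 1 interfere with transmitter 2 at the relay, while its lower levels compete with the relay at the destination.

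### C. Necessary Conditions on the Achievable Source-Channel Rate

Both propositions allow arbitrary side information and arbitrary joint codes.

**Proposition 1.** For either fading law, every achievable $\kappa$ satisfies
$$\tilde H_i\le\kappa(C_i+1),\quad i=1,2,\qquad \tilde H_{12}\le\kappa(D+O(1)),\tag{4}$$
and, for every $\tau\in[0,1]$,
$$(1+\tau)\tilde H_{12}\le\kappa\Big(\tau D+\max\{B,\ M-\tau\nu r_{\min}\}+O(\log(2+r_{\min}))\Big).\tag{5}$$

**Proposition 2.** For a crossed channel with Rayleigh fading, every achievable $\kappa$ satisfies
$$\tilde H_0\le\kappa\big(C_0+O(\log(2+\mu))\big).\tag{6}$$

*Proof.* See Subsection IV-B. ∎

The bounds (4) are cut-set bounds, as in [2]. The new bounds are (5) for $\tau>0$, and (6).

## IV. Approximate Optimality of Source-Channel Separation

Our main result is the following.

**Theorem 2.** There is an absolute constant $c$ with the following property. For a Rayleigh fading MARC with arbitrary nonzero gains, $\kappa$ is achievable by informational separation if
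$$H_a<\kappa(C_a-c)\quad\text{for all }a\in\mathcal I.\tag{7}$$
Conversely, if the relay side information is degraded and $\kappa$ is achievable, then
$$H_a\le\kappa\big(C_a+c\log(2+C_a)\big)\quad\text{for all }a\in\mathcal I.\tag{8}$$
Consequently, for degraded relay side information and $C=\min\{C_1,C_2\}\to\infty$, both $\kappa^*$ and $\kappa_{\rm sep}$ equal
$$\Big(1+O\Big(\frac{\log C}{C}\Big)\Big)\max_{a\in\mathcal I}\frac{H_a}{C_a},$$
uniformly over the gains and the sources.

*Proof.* Subsections IV-A and IV-B prove (7) and (8). The last claim follows because $C_{12}\ge\min\{D,B\}\ge C$ and, for a crossed channel, $C_0\ge r_2\ge C$. ∎

*Remark 1.* Suppose there is no side information and $P\to\infty$. For $\alpha_1=\alpha_2=\beta_1=\beta_2=P$ and $\alpha_3=P^2$, we have $C_{12}\sim\frac32\log P$. Any scheme in which the relay decodes both sources is limited to about $\log P$, while the cut-set bound allows $2\log P$. For $\alpha_1=P^2$, $\alpha_2=1$ and $\alpha_3=\beta_1=\beta_2=P$, the channel is crossed. The limit on $(H_{12}+H_2)/\kappa$ is then about $2\log P$, while the cut-set bound allows $3\log P$.

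*Remark 2.* For general $W_3$, (8) holds with $\tilde H_a$ in place of $H_a$. It cannot hold with $H_a$, since a relay with $W_3=(S_1,S_2)$ can send both sources by itself.

Next, we consider phase fading, for which $C_{12}$ is computed with $\nu=1/2$.

**Theorem 3.** Consider a phase fading MARC with arbitrary nonzero gains and degraded relay side information. Condition (7) is sufficient for informational separation. Condition (8) is necessary once its right side is multiplied by
$$\chi=\begin{cases}3/2&\text{if the channel is crossed},\\ 9/8&\text{if }\lambda>1\text{ and }B<D<M+r_{\min}/2,\\ 1&\text{otherwise}.\end{cases}$$
Hence $\kappa_{\rm sep}\le(\chi+O(C^{-1}\log C))\,\kappa^*$ as $C\to\infty$.

*Proof.* See Subsections IV-A and IV-C. ∎

*Remark 3.* The first two cases are disjoint, because a crossed channel has $D=d_1\le B$. We do not claim that the factors $3/2$ and $9/8$ are tight.

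### A. Achievability Proof of Theorems 2 and 3

*1) A decoding mode.* For $p_i=2^{-r_i}$ we have $p_i\beta_i\le1$ and $1+p_i\alpha_i\ge2^{(d_i-r_i)^+}$. Hence (1) gives
$$Q_A\ge\max_{i\in A}r_i-3,\qquad\Psi((p\alpha)_A)\ge\max_{i\in A}(d_i-r_i)^+-1.\tag{9}$$

*2) A quantization mode.* We construct a mode with
$$\eta\le\nu r_{\min}+O(1),\qquad\Phi_i\ge\max\{d_i,r_i\}-O(1),\qquad\Phi_{12}\ge M-O(1).\tag{10}$$
This claim is symmetric in the transmitters, so assume in this step that $\beta_1\ge\beta_2$.

Let $J=(J_1,J_2)$, where $J_1=[Y_3/G_1]_0$ and $J_2$ is the point nearest to $\rho=\sqrt{\beta_2}\,G_2/G_1$ with real and imaginary parts in $\mathbb Z+\frac12$. Then $|J_2|\ge|\rho|/2$, so $\mathbb E\log|J_2|^2\ge\log\beta_2-2$. Let $\Omega$ be independent and uniform on the unit square. Then
$$J_1+\Omega=\sqrt{\beta_1}X_1+J_2X_2+\tilde Z,$$
where $\tilde Z$ equals $Z_3/G_1+(\rho-J_2)X_2$ plus a bounded term.

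Comparison with the density $(\pi s)^{-1}(1+|z|^2/s)^{-2}$ shows that every complex variable $\xi$ satisfies
$$h(\xi)\le\log(\pi s)+2\,\mathbb E\log(1+|\xi|^2/s).$$
With $s=1$ this gives $H(J_1|J_2,X_1,X_2)\le h(\tilde Z)\le O(1)$. With $s=1+\beta_2$ it gives $H(J_2)=h(J_2+\Omega)\le r_2+O(1)$. Under phase fading $\rho$ lies on a circle, so $J_2$ takes only $O(2^{r_2/2})$ values. This proves the bound on $\eta$.

The inputs are independent of $(U,J_2)$. Solving the displayed equation for $X_i$ therefore gives $\Phi_i\ge\log\beta_i-O(1)$, while $Y$ alone gives $\Phi_i\ge d_i-1$. Solving the equations for $Y$ and $J_1+\Omega$ together gives
$$\Phi_{12}\ge2\log(\pi e)-h(Z)-h(\tilde Z)+\mathbb E\log\big|\sqrt{\alpha_1}U_1J_2-\sqrt{\alpha_2\beta_1}U_2\big|^2 .$$
By Jensen's formula, averaging over the relative phase of $U_1,U_2$ replaces the modulus of the difference by the larger of the two moduli. Thus $\Phi_{12}\ge\log\max\{\alpha_1\beta_2,\alpha_2\beta_1\}-O(1)$. Now (10) follows from $\Phi_{12}\ge\Phi_i\ge0$ and $(1+\alpha)(1+\beta)\le4\max\{1,\alpha,\beta,\alpha\beta\}$.

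In the remaining steps put $x_a=H_a/\kappa$, and assume (7) with $c$ large.

*3) The case $d_3\ge d_1$.* Here $C_{12}\le C_1+C_2$, because either some $C_i$ equals $d_3=D$, or both equal $\max\{d_i,r_i\}$ and their sum is at least $M$. Also $x_1+x_2\le x_{12}$. We can therefore choose $y_i\in[x_i,C_i-c/2]$ with $y_1+y_2=x_{12}$. Set $R_i=y_i+1$.

Equating the two linear functions below shows that
$$C_{12}=\max_{0\le t\le1}\min\{D-t\nu r_{\min},\ B+t(M-B)\}.$$
For a maximizing $t$, give weight $t$ to the mode (10) and weight $1-t$ to a mode from step 1. Then
$$\Gamma_A-\eta\ge\Psi(\alpha_3)-\eta\ge C_{12}-O(1)>R_{12}.$$

Each of $Q_A$, $\Psi((p\alpha)_A)$ and the $\Phi_A$ of step 2 defines a multiple-access pentagon, and the corner points of such pentagons add. As $q$ varies, the constraints $R_A<\Phi_A$ therefore admit every pair satisfying the same constraints with $q_A$ replaced by $Q_A$. By (9) and (10), the resulting bounds are at least $\max\{d_i,r_i\}-O(1)$ for $A=i$, and at least $B+t(M-B)-O(1)$ for $A=12$. So (2) holds.

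*4) The case $d_3<d_1$.* Here $C_1=C_{12}=d_1$. Set $R_2=x_2+1$ and $R_1=x_{12}-x_2+1$. If $C_2=d_2$, the direct mode $p_i=1$, $q_i=0$ satisfies (2). Assume then that $d_2<C_2=\min\{d_3,r_2\}$.

Say that a combination of decoding modes *supports* $(z,s)$ if, up to $O(1)$,
$$\Phi_1\ge d_1-z,\quad\Phi_2\ge z,\quad\Phi_{12}\ge d_1,\quad\Gamma_2\ge d_3,\quad\min\{\Gamma_1,\Gamma_{12}\}\ge s.$$
The supported pairs form a convex set. The direct mode supports $(0,d_1)$ and $(d_2,d_1)$.

For $z\in[r_2-r_{\min},r_2]$, use step 1 with $q_1=(r_{\max}-z-3)^+$ and $q_2=(z-3)^+$. By (1) and (9), this supports $(z,s)$ with
$$s=\min\{d_1,\ r_{\max}-z+\max\{d_3,d_1-r_1\}\}=\min\{d_1,\ d_1-\mu+r_2-z\}.$$
In particular, $(r_2-\mu^+,d_1)$ and $(r_2,d_1-\mu^+)$ are supported.

If the channel is not crossed, then $r_2-\mu^+\ge C_2$, so $(z,d_1)$ is supported for all $z\in[0,C_2]$. If it is crossed, then $\max\{d_2,r_2-\mu\}=r_2-\theta\mu$. Convexity then yields every pair with $0\le z\le r_2$, $s\le d_1$ and $\theta s+z\le C_0$. In both cases (7) shows that $(x_2+c/2,\ x_{12}+c/2)$ is supported. Together with $x_2<d_3-c$ and $x_{12}<d_1-c$, this gives (2). ∎

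### B. Converse Proof of Theorem 2

We prove Propositions 1 and 2 and then deduce (8). Fix a sequence of codes with vanishing error. Write $S=(S_1^m,S_2^m)$ and $K=(W^m,W_3^m)$, and omit the superscripts of sequences.

*1) Single-source bounds.* Reveal $K$ and the other source to the destination. Fano's inequality and the Gaussian entropy bound give $\tilde H_i\le\kappa\log(1+\alpha_i+\alpha_3)$. If $L$ is revealed too, then $X_3$ is known, and we obtain $\tilde H_i\le\kappa\log(1+\alpha_i+\beta_i)$. The smaller of the two logarithms is at most $C_i+1$.

*2) The relay's excess information.* Split $Z=Z'+Z''$ into independent parts of variance $1/2$, and put
$$V=(\sqrt{\alpha_3}U_3X_3+Z',\ U_3),\qquad Y_0=\sqrt{\alpha_1}U_1X_1+\sqrt{\alpha_2}U_2X_2+Z'',$$
$$\omega=\tfrac1nI(V;L|S,K).$$
The pair $(V,U)$ is independent of $S$ given $(L,K)$. Since $(V,Y_0)$ determines $Y$, Fano's inequality gives $H(S|Y_0,V,K,U)=o(n)$.

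Suppose that a function $T$ of $(S,U)$, together with $U$, locates each sample of $Y_0-Z''$ within mean square error $1/2$. Then $I(S;Y_0|T,V,K,U)\le n$, so
$$H(S|T,V,K,U)\le n+o(n).\tag{11}$$

Adding $Z''$ cannot decrease differential entropy, and it raises the noise entropy by one bit per symbol. Hence $I(L;Y|S,K,U)\ge n\omega-n$. With Fano's inequality,
$$H(S|K)+n\omega\le I(S,L;Y|K,U)+n+o(n).$$
Let $0\le g\le D-\max\{d_2,d_3\}$. After the contribution of $[X_1]_g$ is subtracted, $Y$ has average power $O(2^{D-g})$. Therefore
$$H(S|K)\le H([X_1]_g|K)+n(D-g-\omega+O(1)).\tag{12}$$
For $g=0$ this reads
$$H(S|K)\le n(D-\omega+O(1)),\tag{13}$$
which completes the proof of (4).

*3) Three tools.* The *rank* $\iota$ of a finitely valued variable $S'$ given a variable $\Xi$ is its position in a list sorted by decreasing $P(\cdot|\Xi)$. The pair $(\iota,\Xi)$ determines $S'$, and $\iota\le1/P(S'|\Xi)$. For alphabets of exponential size, comparison with the law proportional to $1/\iota$ gives
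$$H(\iota)\le H(S'|\Xi)+o(n).\tag{14}$$

Next, let $\Theta$ be any function of $(S,K,V,U)$. Then $I(\Theta;L|S)\le n\omega$. Let $\mathcal C$ be the support of $P(S=\cdot\,|\Theta)$, and let $x_i(s)$ denote the codewords of $s$. Define
$$\varphi_\sigma(z)=\frac{e^{-|z|^2/\sigma}}{\pi\sigma},\qquad\xi_k(s)=\sum_{i=1}^2\sqrt{\beta_i}\,G_{i,k}x_{i,k}(s),$$
$$N=\sum_{s\in\mathcal C}\prod_{k=1}^n\varphi_1(Y_{3,k}-\xi_k(s)).$$
The summands divided by $N$ form a distribution on $\mathcal C$ that depends only on $(L,\Theta)$. Bounding entropy by cross-entropy gives
$$H(S|L,\Theta)\le\mathbb E\log N+n\log(\pi e).\tag{15}$$

Finally, we use the Donsker-Varadhan inequality: for $F>0$,
$$\mathbb E_P\log F\le D_{\rm KL}(P\|Q)+\log\mathbb E_QF.\tag{16}$$

For two source pairs $s,s'$, write $\Delta_{i,k}=x_{i,k}(s')-x_{i,k}(s)$ and $v_k=\beta_1|\Delta_{1,k}|^2+\beta_2|\Delta_{2,k}|^2$.

*4) Proof of (5).* Let $K'=(K,[X_1]_{r_1-r_{\min}},[X_2]_{r_2-r_{\min}})$. The two added sequences have entropy at most $n(r_{\max}-r_{\min}+O(1))$. Subtracting their contribution from $Y_3$ gives $I(S;L|K')\le n(r_{\min}+1)$.

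Let $T=[Y_0-Z'']_0$, let $\iota$ be the rank of $S$ given $(T,V,K,U)$, and take $\Theta=(K',V,U,\iota)$. Since $H(S|L,K')=H(S|L,K',V,U)$, (11), (14) and (15) yield
$$H(S|K)\le n(r_{\max}+O(1))+\mathbb E\log N.\tag{17}$$

Fix $S=s$ and $\Theta$. Distinct members $s'$ of $\mathcal C$ have distinct sequences $T$. They all agree with $K'$, so $|\Delta_{i,k}|^2\le2\cdot2^{r_{\min}-r_i}$. Put $\bar v_k=\sum_i2^{r_i}|\Delta_{i,k}|^2$ and $j_k=\lfloor\log(1+\bar v_k)\rfloor$. Then
$$0\le j_k\le r_{\min}+3,\qquad \bar v_k\le v_k+4,\qquad|T_k(s')-T_k(s)|\le\sqrt2+\|U_k\|\sqrt{2^\delta\bar v_k}.$$
Thus the number of $s'$ with a given vector $(j_k)$ is at most
$$\prod_k O(1+\|U_k\|^2)\,2^{(\delta+j_k)^+}.\tag{18}$$

Let $Q$ be the channel law of $L$ given $S=s$ alone, and put $\zeta_k=\xi_k(s')-\xi_k(s)$. Then
$$\mathbb E_Q\,\varphi_1(Y_{3,k}-\xi_k(s'))=\mathbb E_Q\,\varphi_2(\zeta_k)=O((1+v_k)^{-\nu}).$$
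For Rayleigh fading the expectation is exactly $1/(\pi(v_k+2))$. For phase fading, $|\zeta_k|^2\ge\frac12v_k\sin^2\vartheta$ with $\vartheta$ uniform. The expectation is then at most $\mathbb E(1+\frac14v_k\sin^2\vartheta)^{-1}=(1+v_k/4)^{-1/2}$.

Let $0<\tau\le1$. Since $\varphi_1\le1$, the summand of $N$ indexed by $s'$ has $L^{1/\tau}(Q)$ norm at most $\prod_kO(2^{-\tau\nu j_k})$. We sum these norms using Minkowski's inequality and (18). There are at most $(r_{\min}+4)^n$ vectors $(j_k)$, and by convexity
$$(\delta+j_k)^+-\tau\nu j_k\le\max\{\delta^+,\ \delta+r_{\min}-\tau\nu r_{\min}\}+3 .$$
Apply (16) to $F=N^{1/\tau}$ and average over $(S,\Theta)$. The average divergence is $I(\Theta;L|S)\le n\omega$, so
$$\tfrac1n\mathbb E\log N\le\tau\omega+\max\{B,\ M-\tau\nu r_{\min}\}-r_{\max}+O(\log(2+r_{\min})).$$
Insert this into (17) and add $\tau$ times (13). The terms in $\omega$ cancel, which gives (5). The constants do not depend on $\tau$, so the case $\tau=0$ follows by continuity.

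*5) Proof of (6): the candidate list.* If $r_{\min}<1$, then $\mu<1$ and (6) follows from (4). So assume $\beta_1,\beta_2\ge1$. Put $g=\min\{d_1-d_3,r_1\}$, so that $g-\mu=r_1-r_{\min}$, and redefine
$$K'=(K,[X_1]_{g-\mu}),\qquad T_1=[X_1]_g,\qquad T_2=[X_2]_{d_2}.$$
By (12),
$$H(S|K)\le H(T_1|K')+n(d_1-\mu-\omega+O(1)).\tag{19}$$

Let $\iota_1$ be the rank of $S_1$ given $(T_1,K')$, and let $\iota_2$ be the rank of $S_2$ given $(S_1,T_2,V,K,U)$. By (11) and (14), $H(\iota_2)\le n+o(n)$. Define successively
$$b_1=\lfloor-\log P(T_1|K')\rfloor,\qquad\Theta_0=(K',V,U,\iota_1,\iota_2,b_1),$$
$$b_2=\lfloor-\log P(S|\Theta_0)\rfloor,\qquad\Theta=(\Theta_0,b_2).$$
The nonnegative integers $b_1,b_2$ have means at most linear in $n$, and hence entropy $o(n)$. The resulting set $\mathcal C$ has four properties:

- (a) On $\mathcal C$, $T_1$ determines $s_1$, and $(T_1,T_2)$ determines $s$.
- (b) $T_1$ takes at most $2^{b_1+1}$ values on $\mathcal C$, and $\mathbb Eb_1\le H(T_1|K')$.
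- (c) For each $k$, the values of $T_{1,k}$ on $\mathcal C$ lie in a disk of radius $O(2^{\mu/2})$.
- (d) $P(s|\Theta)\le2/|\mathcal C|$ for every $s$.

Subtracting the known part of $X_1$ from $Y_3$ gives $I(S;L|K')\le n(r_2+O(1))$. By (14) and (15),
$$H(S|L,K')\le H(S_1|T_1,K')+\mathbb E\log N+O(n).$$
Also $H(S|K')=H(T_1|K')+H(S_1|T_1,K')+H(S_2|S_1,K)$. Combining these three relations,
$$H(T_1|K')+H(S_2|S_1,K)\le n(r_2+O(1))+\mathbb E\log N.\tag{20}$$

*6) Proof of (6): two estimates of $N$.* Put $\sigma=2^{\theta\mu}\le2^{r_2-d_2}$ and $\psi=\varphi_1-\varphi_\sigma$. Then $N=\sum_{E\subseteq\{1,\dots,n\}}N_E$, where
$$N_E=\sum_{s\in\mathcal C}\ \prod_{k\in E}\varphi_\sigma(Y_{3,k}-\xi_k(s))\prod_{k\notin E}\psi(Y_{3,k}-\xi_k(s)).$$
Let $E^*$ maximize $|N_E|$, so that $N\le2^n|N_{E^*}|$.

Let $u(z)=(1+|z|^2)^{-2}$. On any square grid of side $l$, the suprema of $u$ over the cells sum to $O(1+l^{-2})$. The cells of $[\,\cdot\,]_{d_2}$ have side $2^{-d_2/2}$, and $\beta_22^{-d_2}/\sigma\ge1/2$. Hence, for all complex $y$ and $\gamma\ne0$,
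$$\sum_{\text{cells}}\ \sup_{x\in\text{cell}}u\Big(\frac{y-\sqrt{\beta_2}\,\gamma x}{\sqrt\sigma}\Big)=O(1+|\gamma|^{-2}).\tag{21}$$
Each of $|\psi(z)|$, $\sigma\varphi_\sigma(z)$ and $\sigma\varphi_{2\sigma}(z)$ is $O(u(z/\sqrt\sigma))$. Put $w_k=1+|G_{2,k}|^{-2}$, and note that $\mathbb E\log w_k=O(1)$.

*A pointwise estimate.* Fix $T_1$, which by (a) fixes the codeword of transmitter 1. Sum over $T_2$ using (21) in each coordinate, and then over $T_1$ using (b). This gives
$$|N_E|\le2^{b_1+1}\sigma^{-|E|}\prod_kO(w_k).$$
Therefore
$$\mathbb E\log N\le H(T_1|K')-\theta\mu\,\mathbb E|E^*|+O(n).\tag{22}$$

*A mean-square estimate.* Fix $\Theta$. Let $Q$ be the law of $L$ when a uniform member of $\mathcal C$ is sent over the channel. Under $Q$, the fading $G$ has its original law, and $Y_3$ has conditional density $N/|\mathcal C|$. By (d) and data processing,
$$\mathbb E\,D_{\rm KL}(P_{L|\Theta}\|Q)\le1+n\omega.\tag{23}$$

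Under $Q$, the difference $\zeta_k=\xi_k(s')-\xi_k(s)$ is $\mathcal{CN}(0,v_k)$. Hence
$$\begin{aligned}f(v_k)&:=\mathbb E_Q\!\int\psi(y-\xi_k(s))\,\psi(y-\xi_k(s'))\,dy\\&=\frac1\pi\Big(\frac1{v_k+2}-\frac2{v_k+1+\sigma}+\frac1{v_k+2\sigma}\Big)=\frac{2(\sigma-1)^2}{\pi(v_k+2)(v_k+1+\sigma)(v_k+2\sigma)}.\end{aligned}$$
In particular,
$$0\le f(v_k)\le\frac{u\big(\sqrt{\beta_2/\sigma}\,\Delta_{2,k}\big)}{1+\beta_1|\Delta_{1,k}|^2}.\tag{24}$$
With $w_E=\prod_{k\in E}w_k$, expanding the square gives
$$\mathbb E_Q\frac{N_E^2}{Nw_E}=\frac1{|\mathcal C|}\sum_{s\in\mathcal C}\mathbb E_Q\sum_{s'\in\mathcal C}\ \prod_{k\in E}\frac{\varphi_{2\sigma}(\zeta_k)}{w_k}\prod_{k\notin E}f(v_k).\tag{25}$$

Fix $s$, $G$ and $T_1(s')$, and sum over $T_2(s')$ using (21) and (24). A coordinate in $E$ contributes $O(1/\sigma)$. Since $2^g\le2\beta_1$, a coordinate outside $E$ contributes
$$O\big((1+\beta_1|\Delta_{1,k}|^2)^{-1}\big)=O\big((1+|T_{1,k}(s')-T_{1,k}(s)|^2)^{-1}\big).$$
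Now sum over $T_1(s')$ using (c). The two contributions become $O(2^\mu/\sigma)$ and $O(1+\mu)$, respectively. So (25) is at most $2^{(1-\theta)\mu|E|}\,(O(1+\mu))^n$.

It follows that
$$F=\sum_E2^{-(1-\theta)\mu|E|}\frac{N_E^2}{Nw_E}$$
satisfies $\mathbb E_QF\le(O(1+\mu))^n$. Keeping only the term $E^*$ gives
$$F\ge4^{-n}\,2^{-(1-\theta)\mu|E^*|}\,N\prod_kw_k^{-1}.$$
By (16) and (23),
$$\mathbb E\log N\le n\omega+(1-\theta)\mu\,\mathbb E|E^*|+O(n\log(2+\mu)).\tag{26}$$

Add $1-\theta$ times (22) to $\theta$ times (26). The terms in $\mathbb E|E^*|$ cancel, and (20) becomes
$$\theta H(T_1|K')+H(S_2|S_1,K)\le n\big(r_2+\theta\omega+O(\log(2+\mu))\big).$$
Adding $\theta$ times (19) eliminates both $H(T_1|K')$ and $\omega$. This proves (6).

*7) Deduction of (8).* Degradedness gives $\tilde H_a=H_a$. The cases $a=1,2$ are in (4). The case $a=0$ follows from (6), since $\mu\le r_2\le C_0$.

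For $a=12$, if $D\le B$ then $C_{12}=D$ and (4) applies. Otherwise $r_{\min}\le B\le C_{12}$. Since $\lambda\le1$ for Rayleigh fading, we may use (5) with $\tau=0$ and with $\tau=\lambda$. Together with (4), these give the three terms in the definition of $C_{12}$. ∎

### C. Phase Fading MARCs

It remains to prove the converse part of Theorem 3. Proposition 1 holds for phase fading, so step 7 gives (8) for $a=1,2$, and for $a=12$ when $\lambda\le1$. It also covers $D\le B$ and $D\ge M+r_{\min}/2$, where $C_{12}$ equals $D$ and $M$, respectively.

In the remaining case for $a=12$, we have $1<\lambda\le2$. Put $w=r_{\min}/2$ and $t=(D-B)/((1+\lambda)w)\in(0,1)$. Then
$$C_{12}=B+\lambda wt\ge w(2+\lambda t).$$
By (4), and (5) with $\tau=1$, the ratio $H_{12}/\kappa$ is at most $O(\log(2+C_{12}))$ plus
$$\min\Big\{D,\ \frac{D+M-w}2\Big\}=C_{12}+w\min\Big\{t,\ \frac{(\lambda-1)(1-t)}2\Big\}.$$
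The last minimum is at most $(2+\lambda t)/8$. For $t\le2/3$, the average of its two terms minus this value is $(\lambda-2)(2-3t)/8\le0$. For $t>2/3$, the second term is below $1/6$. This gives the factor $9/8$.

Finally, for a crossed channel (4) gives $H_0/\kappa\le\theta d_1+C_2+O(1)$. Since $\mu\le r_2$ and $C_2\le r_2$,
$$\theta d_1+C_2-C_0=\theta\mu+C_2-r_2\le\theta C_2 .$$
Since $d_1-\mu\ge d_3\ge C_2$, we also have $C_0\ge2\theta C_2$. Hence $H_0/\kappa\le\frac32C_0+O(1)$. ∎
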